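\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assn}{Assumption A}
\newcommand{\va}{\bm a}\newcommand{\vb}{\bm b}\newcommand{\vd}{\bm d}
\newcommand{\ve}{\bm e}\newcommand{\vf}{\bm f}\newcommand{\vg}{\bm g}
\newcommand{\vh}{\bm h}\newcommand{\vw}{\bm w}\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}\newcommand{\vz}{\bm z}\newcommand{\one}{\bm 1}
\newcommand{\vA}{\bm A}\newcommand{\vC}{\bm C}\newcommand{\vI}{\bm I}
\newcommand{\vM}{\bm M}\newcommand{\vP}{\bm P}\newcommand{\vQ}{\bm Q}
\newcommand{\vR}{\bm R}\newcommand{\vV}{\bm V}\newcommand{\vX}{\bm X}
\newcommand{\vbeta}{\bm\beta}\newcommand{\vdel}{\bm\delta}
\newcommand{\veps}{\bm\epsilon}\newcommand{\vxi}{\bm\xi}
\newcommand{\vGam}{\bm\Gamma}\newcommand{\vSig}{\bm\Sigma}\newcommand{\vOm}{\bm\Omega}
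\newcommand{\cS}{\mathcal S}
\newcommand{\inp}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\eff}{eff}

\begin{document}
\title{The Cost of Removing Individual Effects for Change Point Estimation in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing individual effects from a short panel can destroy all the information about a slope. For this reason, Boldea, Drepper and Gan (2018) estimate change points from untransformed data. We ask how much information about the \emph{changes} in the slopes is actually lost. Suppose that the errors are white noise and the autocovariances of the regressors are mixtures of nonnegative AR(1) autocovariances. Then demeaning over the full sample retains at least a fraction $\kappa_T$ of the information of an oracle who observes the effects, for any number of changes. We find the best constant for every number of periods $T$. It is at least $3/4$ for $T\ge5$ and tends to $1+\min_y(\sin y)/y\approx0.783$. Under normality, any invariant change point procedure of the oracle can be reproduced exactly from demeaned data on about $1/\kappa_T$ times as many individuals, and no smaller factor suffices. Demeaning is uniformly more precise than OLS in levels once the conditional variance of the effects reaches $3/(2T)$ times the error variance. We also give the sharp bound for arbitrary stationary regressors, and a bound for time-varying effects.
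\end{abstract}

\section{Introduction}

In surveys and cross-country panels, most of the variation in the regressors is between individuals. Demeaning and first-differencing discard this variation along with the individual effects. The consequences for slope estimation are well known: precision can be arbitrarily poor for a persistent regressor, and the slope of a time-invariant regressor is lost altogether (Hausman and Taylor 1981). One would expect a researcher looking for change points to pay a similar price. We show that this price is bounded by a small constant, which we compute.

Work on common change points in panels includes Bai (2010) for means, Baltagi, Kao and Liu (2017) for regressions in levels and in differences, and Qian and Su (2016), who apply a fused Lasso to first-differenced data. Boldea, Drepper and Gan (2018), henceforth BDG, prove that for fixed $T$ the effects need not be removed: OLS in levels consistently dates the changes in the pseudo-true slopes. They recommend this approach because it keeps the cross-section variation, and they support the recommendation by simulations against first-differencing. Perron and Yamamoto (2015) make a related case for OLS over instrumental variables in time series. For estimating the slopes once the dates are found, BDG propose the full-sample fixed effects (FFE) estimator, which demeans over all periods rather than regime by regime. Recently, Kaddoura (2026) used the sum of squares of the demeaned data to date kinks and breaks, and derived the order of the signal needed for exact dating. These results concern consistency and rates. As far as we know, none determines how much is lost by removing the effects. The answer matters in practice, because the changes found in levels can be read as slope changes only if the omitted variable bias is stable over time.

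Our main result is a sharp bound on this loss. For a class of stationary regressors that allows any degree of persistence and any share of cross-section variation, demeaned data retain at least the fraction
\begin{equation}\label{kappa}
\kappa_T=1+\min_{\pi/T\le\omega\le2\pi/(T+1)}\frac{\sin T\omega}{T\sin\omega}
\end{equation}
of the information about the changes that would be available if the effects were observed. With $T=20$, the loss is below $22\%$. The bound holds for all patterns of change at once. Under normality it therefore applies to testing for changes, counting them and dating them, and it cannot be improved by any method that leaves the effects unrestricted.

We add three further results. First, for arbitrary stationary regressors and regimes of lengths $L_j$, the sharp bound is $\sum_j(L_j^3-L_j)/(T^3-T)$. Second, OLS in levels is itself less precise than the oracle, because the effects remain in its error. We give a nearly exact threshold on the variance of the effects beyond which FFE estimates every combination of changes at least as precisely. Third, when the effects vary over time, GLS on demeaned data has at most twice the variance of OLS in levels.

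The bound \eqref{kappa} is in the spirit of the lower bound of Hodges and Lehmann (1956) for the efficiency of rank tests. Our proofs use the known eigenvectors of the AR(1) correlation matrix (Kac, Murdock and Szeg\H{o} 1953; Fikioris 2018). The step from a variance inequality to arbitrary procedures follows the comparison of linear normal experiments in Hansen and Torgersen (1974).

Section 2 treats the estimation of change points and Section 3 the estimation of their sizes. Section 4 evaluates the bounds in examples, including the simulation design of BDG, and Section 5 concludes. Appendix A contains the proofs.

\textbf{Notation:} $\one$ is the $T\times1$ vector of ones and $\vM=\vI-\one\one'/T$. Inequalities between symmetric matrices are in the positive semidefinite (psd) order, $\vA^+$ is the Moore--Penrose inverse, and $\circ$ is the entrywise product. A \textbf{path} is a vector $\vd=(\vd_1',\ldots,\vd_T')'$ with $\vd_t\in\mathbb R^p$, and $\bar\vd$ is the constant path equal to its time average. A \textbf{contrast} is a path $\va$ with $\sum_t\va_t=0$. A \textbf{partition} $\lambda$ with $m$ change points divides $\{1,\ldots,T\}$ into consecutive regimes of lengths $L_1,\ldots,L_{m+1}$, and $\cS_\lambda$ is the space of paths that are constant on each regime. The finest partition has $m=T-1$. We set $0^0=1$. All limits are for $N\to\infty$ with $T\ge2$ fixed, unless stated otherwise.

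\section{Change Point Estimation after Demeaning}

Consider the model
\begin{equation}\label{model}
y_{it}=\vx_{it}'\vbeta_t^0+c_i+\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T,
\end{equation}
where the $p\times1$ vector $\vx_{it}$ may contain an intercept and other time-invariant regressors. The true partition $\lambda^0$ is the coarsest one with $\vbeta^0\in\cS_{\lambda^0}$. With the $T\times pT$ matrix $\vX_i=\diag(\vx_{i1}',\ldots,\vx_{iT}')$, the model reads $\vy_i=\vX_i\vbeta^0+c_i\one+\veps_i$.

For a candidate partition $\lambda$, we compare three least-squares fits over $\vb\in\cS_\lambda$. The \emph{OLS} fit of BDG regresses $\vy_i$ on $\vX_i$. The \emph{oracle} (OR) regresses $\vy_i-c_i\one$ on $\vX_i$. The \emph{FFE} fit uses the demeaned data, and its criterion is
\[
S_N(\lambda)=\min_{\vb\in\cS_\lambda}N^{-1}\sum_{i=1}^N\|\vM(\vy_i-\vX_i\vb)\|^2 .
\]

\begin{assn}\label{a1}
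(i) $(\vX_i,c_i,\veps_i)$ are i.i.d.\ over $i$; (ii) $\vx_{i1},\ldots,\vx_{iT}$ is a segment of a sequence with $E(\vx_{is}\vx_{it}')=\vGam_{s-t}$ for all integers $s,t$, and $\vQ=\vGam_0$ is positive definite; (iii) $E(\veps_i|\vX_i,c_i)=0$; (iv) $E(\veps_i\veps_i'|\vX_i,c_i)=\sigma^2\vI$ with $\sigma^2>0$.
\end{assn}

\begin{assn}\label{a2}
$\vGam_k=\int_{[0,1]}\rho^{|k|}\bm F(d\rho)$, where the measure $\bm F$ takes values in the real symmetric psd matrices.
\end{assn}

\begin{assn}\label{a3}
$E(\vx_{it}c_i)=\vQ\bm\pi$ for a vector $\bm\pi$ that does not depend on $t$, and $\vx_{it}$ and $c_i$ have finite fourth moments.
\end{assn}

A\ref{a1} leaves the relation between $c_i$ and the regressors unrestricted. In A\ref{a2}, mass at $\rho=1$ represents means and permanent components, mass at $\rho=0$ represents transitory noise, and the rest represents AR(1) components, whose coefficients may differ across individuals. By the spectral theorem, A\ref{a2} also holds for any vector of square-integrable functions of a stationary reversible Markov process in continuous time. Examples are a Gaussian AR(1) variable with positive coefficient together with its square, and a dummy that switches on and off at constant hazard rates. A\ref{a2} rules out cycles and lead--lag asymmetries, which Theorem \ref{th3} allows.

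A\ref{a3} is needed only for statements about OLS. It is the case singled out by BDG in which the bias $\bm\pi$ is constant, so that the pseudo-true slopes change exactly when the true slopes do.

Let $\|\vd\|_Q^2=\sum_t\vd_t'\vQ\vd_t$ and $\vA=E(\vX_i'\vM\vX_i)$, so that
\begin{equation}\label{A}
\vd'\vA\vd=\|\vd\|_Q^2-T^{-1}E\Big(\sum_{t=1}^T\vx_{it}'\vd_t\Big)^2 .
\end{equation}
Up to the factor $\sigma^{-2}$, the first term is the oracle's information in the direction $\vd$, and the second is what demeaning removes. For a constant path the two terms can cancel, which is the familiar loss for slopes. Change points, however, depend on a path only through $\vd-\bar\vd$.

\begin{theorem}\label{th1}
Let A\ref{a1}(ii) and A\ref{a2} hold, and let $\kappa_T$ be given by \eqref{kappa}.\\
(i) For every path $\vd$, $\ \vd'\vA\vd\ge\kappa_T\|\vd-\bar\vd\|_Q^2$.\\
(ii) For every $T$, equality holds for some scalar AR(1) regressor and some contrast $\vd\neq0$.\\
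(iii) $\kappa_2=1/2$, $\kappa_T\ge2/3$ for $T\ge3$, and $\kappa_T\ge3/4$ for $T\ge5$. Moreover $\kappa_T\le1-1/T$, and $\kappa_T\to1+\min_y(\sin y)/y\approx0.783$ as $T\to\infty$.
\end{theorem}

If all the variation in the regressors is cross-sectional, then $\vd'\vA\vd=\|\vd-\bar\vd\|_Q^2$ and nothing is lost. Thus the worst case for slopes is the best case for changes. The worst case for changes is a regressor whose memory is comparable to the length of the panel, with $\rho\approx e^{-3.6/T}$ for large $T$.

Let $\Delta_{FFE}(\lambda)$ be the probability limit of $S_N(\lambda)-S_N(\lambda^0)$, which measures the evidence against a wrong partition. Define $\Delta_{OLS}(\lambda)$ in the same way from the regression in levels.

\begin{corollary}\label{cor1}
Let A\ref{a1} and A\ref{a2} hold. (i) If $\hat\lambda$ minimizes $\log S_N(\lambda)+m\ell_N$ over all partitions, with $\ell_N\to0$ and $N\ell_N\to\infty$, then $P(\hat\lambda=\lambda^0)\to1$. (ii) Under A\ref{a3}, $\Delta_{FFE}(\lambda)\ge\kappa_T\Delta_{OLS}(\lambda)$ for every $\lambda$.
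\end{corollary}

Part (i) is of a familiar kind (see BDG and Kaddoura 2026), and is recorded because it does not require A\ref{a3}. Part (ii) compares signals. The next theorem compares entire sampling distributions, including the probability of a wrong date.

By the \emph{ideal panel} we mean $N$ individuals from \eqref{model} with $c_i=0$. This is what the oracle has after subtracting the effects. A \emph{procedure} is any measurable function of such a panel. It is \emph{invariant} if its output is unchanged when $y_{it}$ is replaced by $y_{it}+\vx_{it}'\vb$, for any $\vb\in\mathbb R^p$. The OLS dates and the information criterion of BDG are invariant, as are Wald tests for changes and the confidence sets obtained by inverting them.

\begin{theorem}\label{th2}
Let A\ref{a1} and A\ref{a2} hold, with $\veps_i$ normal given $(\vX_i,c_i)$. Fix $\eta>0$, and suppose that $n=n(N)$ individuals from \eqref{model} are observed.\\
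(i) Let $n\ge(1+\eta)N/\kappa_T$. There are outcomes $\tilde y_{it}$, $i\le N$, that are linear in $\vM\vy_1,\ldots,\vM\vy_n$ with coefficients depending only on the regressors, and that have the following property. On an event determined by the regressors, whose probability tends to one, every invariant procedure applied to $(\tilde y_{it},\vx_{it})_{i\le N}$ has exactly the same conditional distribution, given the regressors, as in the ideal panel. This holds for all $\vbeta^0$, all $\sigma^2$ and all individual effects.\\
(ii) Let $n\le(1-\eta)N/\kappa_T$, take the regressor and contrast $\vd$ of Theorem \ref{th1}(ii), and let $\vbeta^0=\vd/\sqrt N$. For each $\alpha\in(0,1)$, an invariant level-$\alpha$ test of no change in the ideal panel has limiting power $\Phi(\|\vd\|_Q/\sigma-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. There are individual effects under which every level-$\alpha$ test based on the $n$ individuals, transformed or not, has limiting power at most $\Phi(\sqrt{1-\eta}\,\|\vd\|_Q/\sigma-z_\alpha)$.
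\end{theorem}

For $T=20$, part (i) says that whatever the BDG procedure achieves when there are no individual effects can be achieved under arbitrary effects with $29\%$ more individuals. The changes may be large or small, and may depend on $N$. The outcomes $\tilde y_{it}$ are built by discarding surplus precision, so they serve as a guarantee rather than as a practical recommendation. Part (ii) shows that the loss is the price of leaving the effects unrestricted, whichever way they are handled.

We now drop A\ref{a2}. For a partition with $m\ge1$, define
\[
\eff(\lambda)=\inf\Big\{\frac{\vd'\vA\vd}{\|\vd-\bar\vd\|_Q^2}:\ \vd\in\cS_\lambda,\ \vd\ne\bar\vd\Big\}.
\]

\begin{theorem}\label{th3}
Under A\ref{a1}(ii),
\[
\eff(\lambda)\ \ge\ \tau(\lambda)\equiv\frac{\sum_{j=1}^{m+1}(L_j^3-L_j)}{T^3-T}\ \ge\ \frac{T^2/(m+1)^2-1}{T^2-1}.
\]
For every $\lambda$, the infimum of $\eff(\lambda)$ over regressors with $p=2$ that satisfy A\ref{a1}(ii) equals $\tau(\lambda)$.
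\end{theorem}

For a single change, the worst-case efficiency is therefore about one quarter. It is approached by regressors that cycle slowly, with phases that differ across individuals. For the finest partition $\tau(\lambda)=0$, so Theorem \ref{th1} needs some condition like A\ref{a2}. Stationarity cannot simply be dropped either: if $x_{it}=f_tg_i$ with deterministic $f_t\ne0$, the path $d_t=1/f_t$ is absorbed entirely by the individual effect.

\section{Estimators of the Changes and Their Relative Efficiency}

In this section, $\lambda$ is a given partition with $m\ge1$ and $\vbeta^0\in\cS_\lambda$. It may be the true partition, or the finest one, which requires no knowledge of the dates. Let $\vdel$ stack the $m$ differences between the slopes of adjacent regimes. Let $\vV_{OR}$, $\vV_{OLS}$ and $\vV_{FFE}$ be the asymptotic variances of $\sqrt N(\hat\vdel-\vdel)$ for the three fits. The linear combinations of $\vdel$ are exactly the numbers $\va'\vbeta^0$ with $\va$ a contrast in $\cS_\lambda$, and we write $v(\va)$ for the corresponding asymptotic variances.

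\begin{lemma}\label{lem1}
Let A\ref{a1} hold, let $\eff(\lambda)>0$, let $\va\in\cS_\lambda$ be a contrast, and put $z_{it}=\vx_{it}'\vQ^{-1}\va_t$. The estimators of $\va'\vbeta^0$ are asymptotically normal, with
\[
v_{OR}(\va)=\sigma^2\sum_t\va_t'\vQ^{-1}\va_t,\qquad
v_{FFE}(\va)=\sigma^2\sup_{\vd\in\cS_\lambda}\{2\va'\vd-\vd'\vA\vd\},
\]
and, under A\ref{a3}, $v_{OLS}(\va)=v_{OR}(\va)+\Var\big[\sum_tz_{it}(c_i-\vx_{it}'\bm\pi)\big]$. Moreover, $\eff(\lambda)$ is the largest number $\kappa$ such that $\kappa\vV_{FFE}\le\vV_{OR}$.
\end{lemma}

Under A\ref{a1}--A\ref{a3} it follows that $\kappa_T\vV_{FFE}\le\vV_{OR}\le\vV_{OLS}$. There is no bound in the other direction, since $\vV_{OLS}$ can grow without limit with the variance of the effects. In fact, a small amount of heterogeneity is enough to settle the ranking.

\begin{theorem}\label{th4}
Let A\ref{a1}--A\ref{a3} hold and $T\ge3$.\\
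(i) If $\Var(c_i|\vX_i)\ge3\sigma^2/(2T)$ almost surely, then $\vV_{FFE}\le\vV_{OLS}$.\\
(ii) If $c_i$ is independent of the regressors, with mean zero and variance below $3\sigma^2/(2(T+1))$, this inequality fails for the finest partition and some scalar AR(1) regressor.
\end{theorem}

For $T=20$, the condition in (i) asks that the unexplained variance of the effects be at least $7.5\%$ of the error variance. Beyond that point, keeping the data in levels does not improve the estimate of any combination of changes, even when the bias is perfectly stable.

Finally, we let the effects vary over time. Write $c_{it}=c_i+(c_{it}-c_i)$ and include the second term in $\epsilon_{it}$. We keep A\ref{a1}(iii), so only the permanent part of the effect may be correlated with the regressors, and we replace A\ref{a1}(iv) by the following.

\begin{assn}\label{a4}
$E(\veps_i\veps_i'|\vX_i,c_i)=\vSig$, where $\Sigma_{st}=\int_{[0,1)}\phi^{|s-t|}\nu(d\phi)$ for a finite measure $\nu\ne0$.
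\end{assn}

This covers effects with AR(1) components, effects that are redrawn at individual-specific dates with a constant hazard, and AR(1) errors with a nonnegative coefficient. Let $\vV_{GLS}$ be the asymptotic variance of the FFE estimator with weight matrix $(\vM\vSig\vM)^+$. This matrix can be estimated from the FFE residuals, as in Kiefer (1980). The oracle still applies ordinary least squares to $y_{it}-c_i$.

\begin{theorem}\label{th5}
Under A\ref{a1}(i)--(iii), A\ref{a2} and A\ref{a4}, $\vV_{GLS}\le2\vV_{OR}$. If A\ref{a3} also holds, then $\vV_{GLS}\le2\vV_{OLS}$.
\end{theorem}

No smaller constant works for all $T$, because $\kappa_2=1/2$. We do not know whether $2$ can be replaced by $1/\kappa_T$ when $T\ge3$.

\section{Numerical Illustration}

All numbers in this section are evaluations of the formulas above. Table \ref{tab1} reports the constant of Theorem \ref{th1} and the sample size factor of Theorem \ref{th2}.

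\begin{table}[h]
\centering
\caption{Worst-case efficiency of demeaned data}\label{tab1}
\begin{tabular}{|c|ccccccc|}\hline
$T$&2&3&4&5&10&20&$\infty$\\\hline
$\kappa_T$&0.500&0.667&0.728&0.750&0.775&0.781&0.783\\
$1/\kappa_T$&2.00&1.50&1.37&1.33&1.29&1.28&1.28\\\hline
\end{tabular}
\end{table}

The least favourable path is a sine wave, but a single change comes close to it. For a change at mid-sample and an AR(1) regressor with $\rho=e^{-k/T}$, the fraction lost in \eqref{A} tends to $2(k-3+4e^{-k/2}-e^{-k})/k^2$ as $T\to\infty$. At $k=3.8$ this is $0.191$, against the bound $0.217$.

In the main simulation design of BDG, $x_{it}$ is $\sqrt2c_i$ plus independent $\mathcal N(0,1/2)$ noise, and $c_i$ and $\epsilon_{it}$ are $\mathcal N(0,1/4)$. The variables $x_{it}(c_i-\pi x_{it})$, with bias $\pi=\sqrt2/4$, have variance $1/8$ and covariance $1/16$ across periods. By Lemma \ref{lem1}, OLS in levels has efficiency $0.8$ relative to the oracle, for every contrast. The efficiency of FFE is $1-1/(2T)$, which is $0.975$ at $T=20$. So in this design the demeaned data give the more precise estimates.

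This is compatible with the poor performance of first-differencing that BDG report. As they observe, least squares on differences uses only one period to estimate a change in the slope of a time-invariant regressor. For a single change, its efficiency is then $T/(2L_1L_2)$, which is $0.1$ for $L_1=L_2=10$. The efficiency of FFE in the same case is one. Differenced and demeaned data are one-to-one functions of each other, so this loss is due entirely to the weighting of the differences.

\section{Conclusion}

Removing individual effects has an unbounded cost for estimating slopes. For a broad class of stationary regressors, we showed that its cost for detecting, dating and measuring changes is bounded, and we found the exact worst case. With five or more periods and white noise errors, it is at most a quarter of the oracle's information. This supports using the FFE criterion for the dates as well as for the slopes, since it does not require a stable omitted variable bias.

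Our bounds assume strictly exogenous regressors with stationary second moments. They do not cover shifts in the effects that are correlated with the regressors. When such shifts are themselves the changes of interest, the regression in levels proposed by BDG remains the natural tool.

\section*{Bibliography}
Bai, J. (2010). Common breaks in means and variances for panel data. \textit{Journal of Econometrics} 157, 78--92.\\
Baltagi, B.H., Kao, C. and Liu, L. (2017). Estimation and identification of change points in panel models with nonstationary or stationary regressors and error term. \textit{Econometric Reviews} 36, 85--102.\\
Boldea, O., Drepper, B. and Gan, Z. (2018). Change point estimation in panel data with time-varying individual effects. arXiv:1808.03109. Published in \textit{Journal of Applied Econometrics} 35 (2020).\\
Fikioris, G. (2018). Spectral properties of Kac--Murdock--Szeg\"o matrices with a complex parameter. arXiv:1804.08140.\\
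Hansen, O.H. and Torgersen, E.N. (1974). Comparison of linear normal experiments. \textit{Annals of Statistics} 2, 367--373.\\
Hausman, J.A. and Taylor, W.E. (1981). Panel data and unobservable individual effects. \textit{Econometrica} 49, 1377--1398.\\
Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \textit{Annals of Mathematical Statistics} 27, 324--335.\\
Kac, M., Murdock, W.L. and Szeg\H{o}, G. (1953). On the eigenvalues of certain Hermitian forms. \textit{Journal of Rational Mechanics and Analysis} 2, 767--800.\\
Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.\\
Kiefer, N.M. (1980). Estimation of fixed effect models for time series of cross-sections with arbitrary intertemporal covariance. \textit{Journal of Econometrics} 14, 195--202.\\
Perron, P. and Yamamoto, Y. (2015). Using OLS to estimate and test for structural changes in models with endogenous regressors. \textit{Journal of Applied Econometrics} 30, 119--144.\\
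Qian, J. and Su, L. (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. \textit{Journal of Econometrics} 191, 86--109.\\
Schied, A. and Strehle, E. (2021). On the minimizers of energy forms with completely monotone kernel. \textit{Applied Mathematics and Optimization} 83, 177--205.

\section*{Appendix A}

Replacing $\vx_{it}$ by $\vQ^{-1/2}\vx_{it}$, we take $\vQ=\vI$ throughout. Let $\vR$ be the $T\times T$ matrix with entries $\rho^{|s-t|}$, and let $\mu_T=1-\kappa_T$. A vector $\vg\in\mathbb R^T$ is \emph{even} if $g_{T+1-t}=g_t$ for all $t$, and \emph{odd} if $g_{T+1-t}=-g_t$. We use three elementary facts.

\textbf{Fact 1 (reduction to one regressor).} Under A\ref{a2}, write $\bm F(d\rho)=\sum_{l=1}^p\vf_l(\rho)\vf_l(\rho)'F_0(d\rho)$ with $F_0=\tr\bm F$. To a path $\vd$ associate the scalar paths $d_t^{\,l}=\vf_l(\rho)'\vd_t$. These are contrasts if $\vd$ is, and are constant on regimes if $\vd$ is. For any $T\times T$ matrix $\bm B$,
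\[
\va'\vd=\int\sum_l\va^{l\prime}\vd^l\,dF_0,\qquad
E(\vd'\vX_i'\bm B\vX_i\vd)=\int\sum_l\vd^{l\prime}(\vR\circ\bm B)\vd^l\,dF_0 .
\]
Hence a linear inequality between such forms holds under A\ref{a2} if it holds for a scalar regressor with moment matrix $\vR$, for every $\rho\in[0,1)$. The case $\rho=1$ follows by continuity.

\textbf{Fact 2.} For psd $\vA$, the supremum of $2\va'\vd-\vd'\vA\vd$ over $\vd$ is finite exactly when $\va$ is in the range of $\vA$. It then equals $\va'\vA^+\va$.

\textbf{Fact 3.} Let $\hat\vA=N^{-1}\sum_i\vX_i'\vM\vX_i$. If $\vA\vd=0$, then $\vM\vX_i\vd=0$ almost surely. So by the law of large numbers, $(1-o_p(1))\vA\le\hat\vA\le(1+o_p(1))\vA$ and $\hat\vA^+\inp\vA^+$. The same holds for the restrictions of these forms to any $\cS_\lambda$.

We also note two lower bounds on $\mu_T$, obtained from \eqref{kappa} at $\omega=2\pi/(T+1)$ and, for $T\ge3$, at $\omega=3\pi/(2T)$:
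\begin{equation}\label{mu}
\frac1{T\mu_T}\le1,\qquad \frac1{T\mu_T}\le\sin\frac{3\pi}{2T}\le\frac32\sin\frac\pi T\quad(T\ge3).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}(iii)]
The first bound in \eqref{mu} gives $\kappa_T\le1-1/T$, and $\mu_2=-\cos(2\pi/3)=1/2$. With $y=T\omega$, $\mu_T$ is the maximum of $-\sin y/(T\sin(y/T))$ over $[\pi,2\pi T/(T+1)]$. For $y\in[\pi,2\pi]$, the denominator increases in $T\ge3$ and converges uniformly to $y$. This gives the limit. It also gives the two remaining bounds, because $\sin3\omega/\sin\omega=4\cos^2\omega-1\ge-1$ and $\sin5\omega/\sin\omega=16\cos^4\omega-12\cos^2\omega+1\ge-5/4$.
\end{proof}

The core of Theorems \ref{th1} and \ref{th4} is the following lemma. For $\vg\in\mathbb R^T$ with average $\bar g$, put $\Psi(\vg)=\min_b(\vg-b\one)'\vR^{-1}(\vg-b\one)$ and $\vC=\vR^{-1}-\vI/T$. The matrix $\vC$ is positive definite for $\rho<1$, since $\vR$ is positive definite with trace $T$.

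\begin{lemma}\label{lem2}
Let $\rho\in[0,1)$ and $\vg\in\mathbb R^T$.\\
(i) The largest eigenvalue of $\vR$ on odd vectors is at most $T\mu_T$, with equality for some $\rho$.\\
(ii) $\vg'\vR^{-1}\vg\ge\bar g^2+\vg'\vM\vg/(T\mu_T)$.\\
(iii) If $T\ge3$, then $\vg'\vC\vg\ge\frac23\Psi(\vg)$. There are vectors $\vg$, depending on $\rho$, for which $\vg'\vC\vg/\Psi(\vg)\to2(T+1)/(3T)$ as $\rho\uparrow1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: odd vectors.} We use the following known result (Fikioris 2018, Theorem 4.1). If $\omega\in(0,\pi)$ solves $\sin((T+1)\omega/2)=\rho\sin((T-1)\omega/2)$, then $g_t=\sin(\omega(t-(T+1)/2))$ is an eigenvector of $\vR$ with eigenvalue $-\sin T\omega/\sin\omega$.

On $(\pi/T,2\pi/(T+1)]$, the ratio $\sin((T+1)\omega/2)/\sin((T-1)\omega/2)$ is continuous and nonnegative. It is below one, because the numerator minus the denominator is $2\cos(T\omega/2)\sin(\omega/2)<0$. It tends to one at the left endpoint and is zero at the right endpoint. Its range is therefore $[0,1)$.

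Identify odd vectors with their coordinates $t>(T+1)/2$. On these, $\vR$ acts as the matrix with nonnegative entries $\rho^{|s-t|}-\rho^{s+t-T-1}$, and the eigenvector above is strictly positive. By the Perron--Frobenius theorem, its eigenvalue is the largest. Maximizing over $\omega$ gives (i), since the eigenvalue formula vanishes at the excluded endpoint $\pi/T$.

All the quadratic forms in (ii) and (iii) are invariant under time reversal, so odd and even vectors can be treated separately. For odd $\vg$, we have $\bar g=0$ and $\Psi(\vg)=\vg'\vR^{-1}\vg\ge\vg'\vg/(T\mu_T)$. This is (ii), and it gives the inequality in (iii) because $\mu_T\le1/3$.

\textbf{Step 2: reduction for even vectors.} Let $\vg=\bar g\one+\vh$ be even, and put
\[
H=\sum_th_t^2,\quad D=\sum_{t<T}(h_{t+1}-h_t)^2,\quad\theta=\frac{1-\rho}{1+\rho}\in(0,1],\quad u=\theta(T-1).
\]
The tridiagonal form of $\vR^{-1}$ gives
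\[
(1-\rho^2)\vg'\vR^{-1}\vg=\rho D+(1-\rho)^2\vg'\vg+\rho(1-\rho)(g_1^2+g_T^2).
\]
In terms of $\theta$, this is
\begin{equation}\label{even}
\vg'\vR^{-1}\vg=G+2(1-\theta)h_1\bar g+(1+u)\bar g^2,\qquad G=\frac{1-\theta^2}{4\theta}D+\theta H+(1-\theta)h_1^2 .
\end{equation}
The minimum of $\vg'\vR^{-1}\vg-\bar g^2$ over $\bar g$ is $G-B$, where $B=(1-\theta)^2h_1^2/u$. Also $\vg'\vg/T=\bar g^2+H/T$ and $\Psi(\vg)\le G$. So (ii) and the inequality in (iii) follow respectively from
\begin{equation}\label{goal}
G-B\ge\frac H{T\mu_T}\qquad\text{and}\qquad G-3B\ge\frac{3H}T .
\end{equation}
If $T=2$, then $\vh=0$ and there is nothing to prove. Let $T\ge3$.

The parabola $\chi_t=(t-(T+1)/2)^2-(T^2-1)/12$ is even, sums to zero, and satisfies
\[
\chi_1=\frac{(T-1)(T-2)}6,\quad\sum_t\chi_t^2=\frac{T(T^2-1)(T^2-4)}{180},\quad\sum_{t<T}(\chi_{t+1}-\chi_t)^2=\frac{T(T-1)(T-2)}3 .
\]
Write $\vh=(h_1/\chi_1)\bm\chi+\bm r$. Then $\bm r$ is even, sums to zero, and has $r_1=r_T=0$. In particular, $\bm r=0$ for $T=3,4$. Let $(H_p,D_p)$ and $(H_r,D_r)$ be the values of $(H,D)$ for the two components. Since $\bm\chi$ has constant second differences, summation by parts gives $D=D_p+D_r$. Moreover,
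\begin{equation}\label{par}
D_p=\frac{12T\,h_1^2}{(T-1)(T-2)},\qquad H_p=\frac{T(T+1)(T+2)\,h_1^2}{5(T-1)(T-2)} .
\end{equation}
Put $\varsigma=\sin(\pi/T)$. Both $\vh$ and $\bm r$ sum to zero and have equal end values. The discrete Wirtinger inequality on a cycle of length $T$ therefore gives $D\ge4\varsigma^2H$ and $D_r\ge4\varsigma^2H_r$.

\textbf{Step 3: the first inequality in \eqref{goal}.} By \eqref{par} and $D\ge D_p$, we have $h_1^2/u\le D/(12\theta)$. With $q=2\varsigma^2/3$,
\[
G-B\ge\theta H+\frac{(1-\theta)(1+2\theta)}{6\theta}D\ge\Big[\theta+q\,\frac{(1-\theta)(1+2\theta)}\theta\Big]H .
\]
For $T=3,4$, we have $q\ge1/3$ and $(1+2\theta)/\theta\ge3$, so the bracket is at least one. For $T\ge5$, we have $\varsigma<0.6$, and the bracket equals
\[
q+(1-2q)\theta+\frac q\theta\ \ge\ q+2\sqrt{q(1-2q)}=\varsigma\Big[\tfrac23\varsigma+\sqrt{\tfrac83\big(1-\tfrac43\varsigma^2\big)}\Big].
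\]
The last bracket is concave in $\varsigma$, and it exceeds $1.57$ at both $\varsigma=0$ and $\varsigma=0.6$. So it exceeds $3/2$ in between. In both cases the claim follows from \eqref{mu}.

\textbf{Step 4: the second inequality in \eqref{goal}.} Write $G-3B=\theta H+(1-\theta)Y$. By \eqref{par},
\begin{align*}
Y&=\frac{1+\theta}{4\theta}(D_p+D_r)+h_1^2-\frac{3(1-\theta)h_1^2}u
=\frac{1+\theta}{4\theta}D_r+h_1^2+\frac{6(1+u)h_1^2}{u(T-2)}\\
&\ge\frac{D_r}{4\theta}+\frac{T+4}{T-2}h_1^2
=\frac{D_r}{4\theta}+\frac5T\Big[1-\frac6{(T+1)(T+2)}\Big]H_p .
\end{align*}
For $T=3,4$, we have $H=H_p$, and its coefficient is $7/6$ and $1$ respectively. Hence $G-3B\ge H\ge3H/T$.

For $T\ge5$, put $x=\theta T$. If $x\ge3$, the claim follows from $Y\ge0$, so let $x<3$. We have $T^2\varsigma^2\ge8$, and the coefficient of $H_p$ is at least $4/T$. Using $\sqrt H\le\sqrt{H_p}+\sqrt{H_r}$ and the Cauchy--Schwarz inequality,
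\[
TY\ge4H_p+\frac{8H_r}x\ge\frac H{1/4+x/8}=\frac{8H}{2+x}.
\]
Since $1-\theta\ge1-x/5$, it remains to check that $x+8(1-x/5)/(2+x)\ge3$. This is equivalent to $5x^2-13x+10\ge0$, which holds because the discriminant is negative.

\textbf{Step 5: the limit in (iii).} Take $\vh=\bm\chi$ and the value of $\bar g$ that minimizes $\vg'\vR^{-1}\vg-\bar g^2$. By \eqref{even}, $\vg'\vC\vg=G-B-H/T$ and $\Psi(\vg)=G-(1-\theta)^2h_1^2/(1+u)$. Multiplied by $\theta$, these tend to $D/4-h_1^2/(T-1)$ and $D/4$ as $\theta\downarrow0$. By \eqref{par}, the ratio tends to $1-(T-2)/(3T)=2(T+1)/(3T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(i)--(ii)]
Lemma \ref{lem2}(ii) says that $\vR^{-1}\ge\one\one'/T^2+\vM/(T\mu_T)$. Inverting gives $\vR\le\one\one'+T\mu_T\vM$, that is, $\vI-\vR/T\ge\kappa_T\vM$. For a scalar regressor with moment matrix $\vR$, we have $\vA=\vI-\vR/T$, so (i) follows from Fact 1. The odd eigenvector that attains the bound in Lemma \ref{lem2}(i) is a contrast, and it gives (ii).
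\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $\hat\vbeta$ be an FFE fit for the finest partition, with criterion value $S_N^*$. Then $S_N^*\inp(T-1)\sigma^2$, $(\hat\vbeta-\vbeta^0)'\hat\vA(\hat\vbeta-\vbeta^0)=O_p(N^{-1})$, and
\[
S_N(\lambda)=S_N^*+\min_{\vb\in\cS_\lambda}(\hat\vbeta-\vb)'\hat\vA(\hat\vbeta-\vb).
\]
If $\vbeta^0\in\cS_\lambda$, the last term is $O_p(N^{-1})$, so the penalty excludes strict refinements of $\lambda^0$. For any $\lambda$, the space $\cS_\lambda$ contains the constant paths. Fact 3 and Theorem \ref{th1} therefore give
\[
\Delta_{FFE}(\lambda)=\min_{\vb\in\cS_\lambda}(\vbeta^0-\vb)'\vA(\vbeta^0-\vb)\ge\kappa_T\min_{\vb\in\cS_\lambda}\|\vbeta^0-\vb\|_Q^2 .
\]
This is positive if $\vbeta^0\notin\cS_\lambda$, which proves (i) because $\ell_N\to0$. Under A\ref{a3}, the pseudo-true path of the regression in levels is $\vbeta_t^0+\bm\pi$. The same decomposition then shows that the last minimum is $\Delta_{OLS}(\lambda)$, which proves (ii).
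\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\textbf{Part (i).} Condition on the regressors, and let $\vdel_t=\vbeta_{t+1}^0-\vbeta_t^0$ for $t<T$. By Theorem \ref{th1} and Fact 3, with probability tending to one, $\vdel$ is estimable from the demeaned data and each $N\times p$ period design matrix has full rank. The FFE estimator from the $n$ individuals is then $\hat\vdel\sim\mathcal N(\vdel,\sigma^2\bm U)$. The period-by-period estimator in the ideal panel is $\hat\vdel^*\sim\mathcal N(\vdel,\sigma^2\bm U^*)$. Both $\bm U$ and $\bm U^*$ depend only on the regressors.

For every contrast $\va$, Fact 2 and Theorem \ref{th1} give
\[
\va'\vA^+\va\le\sup_{\vd}\{2\va'(\vd-\bar\vd)-\kappa_T\|\vd-\bar\vd\|^2\}=\va'\va/\kappa_T .
\]
So the probability limit of $n\bm U$ is at most $1/\kappa_T$ times that of $N\bm U^*$, and the latter is positive definite. Since $N/n\le\kappa_T/(1+\eta)$, we have $\bm U\le\bm U^*$ with probability tending to one. We work on this event.

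In an orthonormal basis of the residual space, the FFE residuals provide at least $n(T-1)-pT$ independent $\mathcal N(0,\sigma^2)$ variables, independent of $\hat\vdel$. As $\kappa_T\le1-1/T$, we have $n(T-1)\ge(1+\eta)NT$. So for large $N$ there are at least $p(T-1)+T(N-p)$ such variables. Collect the first $p(T-1)$ in $\bm\zeta$, and set
\[
\tilde\vdel=\hat\vdel+(\bm U^*-\bm U)^{1/2}\bm\zeta\sim\mathcal N(\vdel,\sigma^2\bm U^*).
\]
For each $t$, use $N-p$ further variables as orthonormal coordinates of a vector $(\tilde e_{it})_{i\le N}$ in the orthogonal complement of the period-$t$ regressors. Define
\[
\tilde y_{it}=\vx_{it}'\sum_{s<t}\tilde\vdel_s+\tilde e_{it}.
\]
In the ideal panel, with outcomes $y_{it}^*$ and OLS residuals $e_{it}^*$, we have $y_{it}^*-\vx_{it}'\hat\vbeta_1^*=\vx_{it}'\sum_{s<t}\hat\vdel_s^*+e_{it}^*$. This array has the same distribution as $(\tilde y_{it})$. An invariant procedure takes the same value on it as on $(y_{it}^*)$, which proves (i).

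\textbf{Part (ii).} In the ideal panel, use the one-sided $t$-test of $\vd'\vbeta^0=0$. Since $\vd$ is a contrast, this test is invariant and has level $\alpha$ when there is no change. Its noncentrality tends to $\|\vd\|/\sigma$.

For the upper bound we may take $n=\lfloor(1-\eta)N/\kappa_T\rfloor$. Compare the null point $\vbeta^0=0$, $c_i=0$ with the alternative $\vbeta^0=\vd/\sqrt N$, $c_i=-T^{-1}\sum_tx_{it}d_t/\sqrt N$. Given the regressors, $\vy_i$ is normal with variance $\sigma^2\vI$, and its mean is $0$ or $\vM\vX_i\vd/\sqrt N$. The log likelihood ratio is conditionally $\mathcal N(\mp s_N^2/2,s_N^2)$, where
\[
s_N^2=\frac1{N\sigma^2}\sum_{i\le n}\|\vM\vX_i\vd\|^2\inp\frac{(1-\eta)\,\vd'\vA\vd}{\kappa_T\sigma^2}=\frac{(1-\eta)\|\vd\|^2}{\sigma^2}.
\]
The Neyman--Pearson lemma gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\textbf{Step 1: one frequency.} By the spectral representation, $\vGam_k=\int e^{\mathrm ik\omega}\bm F(d\omega)$ for a Hermitian psd measure $\bm F$. Let $\ve$ have entries $e_t=z^t$, where $z=e^{\mathrm i\omega}$. Factorizing $\bm F$ as in Fact 1, it suffices to show that for $\tau=\tau(\lambda)$ and every $\omega$,
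\begin{equation}\label{freq}
\|\vd\|^2-|\ve^*\vd|^2/T\ge\tau\|\vM\vd\|^2\quad\text{for all $\vd\in\mathbb C^T$ that are constant on regimes.}
\end{equation}
Let $\vP$ be the orthogonal projection on such vectors, and let $\vP_1=\vI-\vM$. For any $\tau<1$, \eqref{freq} reads $|\ve^*\vd|^2\le T(\|\vP_1\vd\|^2+(1-\tau)\|\vM\vd\|^2)$. By the Cauchy--Schwarz inequality and its equality case, this holds if and only if
\[
\|\vP_1\ve\|^2+\frac{\|(\vP-\vP_1)\ve\|^2}{1-\tau}\le T=\|\vP_1\ve\|^2+\|\vM\ve\|^2,
\]
that is, if and only if $\|(\vI-\vP)\ve\|^2\ge\tau\|\vM\ve\|^2$. Let $U_L$ be the sum of squared absolute deviations of $L$ consecutive values of $e_t$ from their average. It does not depend on the starting point. So \eqref{freq} is equivalent to
\begin{equation}\label{U}
\sum_jU_{L_j}\ge\tau U_T .
\end{equation}

\textbf{Step 2: $U_L/(L^3-L)$ is nonincreasing in $L\ge2$.} We have $U_1=0$. Let $\bar e_L$ be the average of $e_1,\ldots,e_L$. Then $L(e_{L+1}-\bar e_L)=(z-1)\sum_{j=1}^Ljz^j$, so
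\[
U_{L+1}-U_L=\frac L{L+1}|e_{L+1}-\bar e_L|^2=L(L+1)|1-z|^2r_L,\qquad r_L=\frac{|\sum_{j=1}^Ljz^j|^2}{L^2(L+1)^2}.
\]
Since $L^3-L=3\sum_{l<L}l(l+1)$, the ratio $U_L/(L^3-L)$ is $|1-z|^2/3$ times the average of $r_1,\ldots,r_{L-1}$ with weights $l(l+1)$. It suffices to show that $r_{L+1}\le r_L$.

The numbers $k_j=j-(L+2)/2$, $j=1,\ldots,L+1$, are symmetric about zero. Hence $C_0=\sum_je^{\mathrm i\omega k_j}$ is real and $C_1=\sum_jk_je^{\mathrm i\omega k_j}$ is purely imaginary. Now $|\sum_{j\le L}jz^j|=|\sum_{j\le L+1}(j-1)z^j|$. Substituting $j-1=k_j+L/2$ in $r_L$ and $j=k_j+(L+2)/2$ in $r_{L+1}$ gives
\[
(L+1)^2r_L=\frac{C_0^2}4+\frac{|C_1|^2}{L^2}\ \ge\ \frac{C_0^2}4+\frac{|C_1|^2}{(L+2)^2}=(L+1)^2r_{L+1}.
\]
Thus $U_{L_j}\ge U_T(L_j^3-L_j)/(T^3-T)$, and summing over $j$ gives \eqref{U}. The second inequality in the theorem follows from $\sum_jL_j^3\ge T^3/(m+1)^2$.

\textbf{Step 3: sharpness.} Let $\vx_{it}=\sqrt2(\cos(\omega t+\varphi_i),\sin(\omega t+\varphi_i))'$, with $\varphi_i$ uniform on $[0,2\pi]$. Identify $\vd_t\in\mathbb R^2$ with $d_{t1}+\mathrm id_{t2}$. Then $\vd'\vA\vd$ is the left side of \eqref{freq}. As $\omega\to0$, every $r_L$ tends to $1/4$, so $\sum_jU_{L_j}/U_T\to\tau(\lambda)<1$. By the equivalence in Step 1, $\eff(\lambda)$ equals this ratio for small $\omega\ne0$.
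\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
Because $\va$ is constant on regimes, the OLS estimator of $\va'\vbeta^0$ has error
\[
N^{-1}\sum_i\sum_tz_{it}(c_i-\vx_{it}'\bm\pi+\epsilon_{it})+o_p(N^{-1/2}).
\]
The bias $\bm\pi$ cancels because $\va$ is a contrast. The summands have mean zero by A\ref{a3} and A\ref{a1}(iii), and the part involving $\veps_i$ is uncorrelated with the rest. For the oracle, only that part is present. The central limit theorem gives $v_{OR}$ and $v_{OLS}$.

Since $\eff(\lambda)>0$, the paths in $\cS_\lambda$ with $\vd'\vA\vd=0$ are constant, hence orthogonal to $\va$. The formula for $v_{FFE}$ follows from the central limit theorem and Facts 2 and 3, applied on $\cS_\lambda$.

If $0<\kappa\le\eff(\lambda)$, then $v_{FFE}(\va)\le\sigma^2\sup_{\vd}\{2\va'(\vd-\bar\vd)-\kappa\|\vd-\bar\vd\|^2\}=v_{OR}(\va)/\kappa$. Conversely, for nonconstant $\vd\in\cS_\lambda$, take $\va=\vd-\bar\vd$. Maximizing over multiples of $\vd$ gives $v_{FFE}(\va)/v_{OR}(\va)\ge\|\vd-\bar\vd\|^2/\vd'\vA\vd$, so no larger $\kappa$ works.
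\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\textbf{Part (i).} For a scalar regressor with moment matrix $\vR$, we have $\vA^{-1}=(\vI-\vR/T)^{-1}=\vI+\vC^{-1}/T$. For a contrast $\va$, $\va'\vg$ is unchanged when a constant is added to $\vg$. So Lemma \ref{lem2}(iii) gives
\[
\va'\vC^{-1}\va=\sup_{\vg}\{2\va'\vg-\vg'\vC\vg\}\le\sup_{\vg}\{2\va'\vg-\tfrac23\vg'\vR^{-1}\vg\}=\tfrac32\va'\vR\va .
\]
Therefore, for all $\vd$,
\[
2\va'\vd-\vd'\vA\vd\le\va'\va+\frac3{2T}E\Big(\sum_tz_{it}\Big)^2 .
\]
By Fact 1, this inequality holds under A\ref{a2}. By Lemma \ref{lem1} and the law of total variance,
\[
v_{OLS}(\va)\ge\sigma^2\va'\va+E\Big[\Big(\sum_tz_{it}\Big)^2\Var(c_i|\vX_i)\Big]\ge\sigma^2\va'\va+\frac{3\sigma^2}{2T}E\Big(\sum_tz_{it}\Big)^2\ge v_{FFE}(\va).
\]

\textbf{Part (ii).} Here $v_{FFE}(\va)-v_{OLS}(\va)=\sigma^2\va'\vC^{-1}\va/T-\Var(c_i)\,\va'\vR\va$. Take $\vg$ from the last statement of Lemma \ref{lem2}(iii), and let $\va=\vR^{-1}(\vg-b\one)$, where $b$ attains $\Psi(\vg)$. Then $\va$ is a contrast and $\va'\vg=\va'\vR\va=\Psi(\vg)$. By the Cauchy--Schwarz inequality,
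\[
\frac{\va'\vC^{-1}\va}{\va'\vR\va}\ge\frac{\Psi(\vg)}{\vg'\vC\vg}\to\frac{3T}{2(T+1)}\qquad(\rho\uparrow1).
\]
So $v_{FFE}(\va)>v_{OLS}(\va)$ for $\rho$ close to one.
\end{proof}

The proof of Theorem \ref{th5} uses the shape of the GLS weights for a mean. Schied and Strehle (2021) prove a related result in continuous time.

\begin{lemma}\label{lem3}
Under A\ref{a4}, $\vSig$ is positive definite, and $\vw=\vSig^{-1}\one$ is positive, even, and convex in $t$.
\end{lemma}

\begin{proof}
Only $T$ moments of $\nu$ enter $\vSig$. By Carath\'eodory's theorem, we may take $\nu$ to have finite support in $[0,1)$, and positive definiteness follows. The vector $\vw$ is even because $\vSig$ is invariant under time reversal. If $\vSig$ is a multiple of $\vI$, there is nothing more to prove.

Otherwise, extend $\sigma_k=\int\phi^{|k|}d\nu$ to all integers $k$. As a function of $z=2-2\cos\omega$, the spectral density $\sum_k\sigma_ke^{\mathrm ik\omega}$ is
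\[
f(z)=\int\frac{1-\phi^2}{(1-\phi)^2+\phi z}\,\nu(d\phi)=f_0+\sum_l\frac{f_l}{z+z_l},\qquad f_0\ge0,\quad f_l,z_l>0.
\]
This rational function has nonzero imaginary part off the real axis, is positive for $z\ge0$, and has negative derivative at every real point that is not a pole. So its zeros are negative and simple, and
\[
1/f(z)=b_0+b_1z-\sum_l\frac{q_l}{z+\zeta_l},\qquad b_1\ge0,\quad q_l,\zeta_l>0 .
\]
Each $1/(z+\zeta_l)$ is a positive multiple of an AR(1) spectral density with coefficient in $(0,1)$. Hence the Fourier coefficient of $1/f$ at lag $k\ne0$ is $-j_{|k|}$, where $(j_k)_{k\ge1}$ is nonnegative, summable and convex. The sum of all the Fourier coefficients is $\gamma=1/f(0)>0$.

Extend $\vw$ by zero to the integers, and put $\psi_t=\sum_s\sigma_{t-s}w_s$. Then $\psi_t=1$ for $1\le t\le T$, and $\psi_t\to0$ as $|t|\to\infty$. Inverting the convolution gives
\[
w_t=\gamma\psi_t+\sum_{s\ne t}j_{|t-s|}(\psi_t-\psi_s)\qquad\text{for all integers }t.
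\]
If $\psi$ had a maximum above one, it would be attained at some $t\notin[1,T]$, where we would get $0=w_t\ge\gamma\psi_t>0$. So $\psi\le1$. For $1\le t\le T$ it follows that $w_t=\gamma+\sum_{s\notin[1,T]}j_{|t-s|}(1-\psi_s)$, which is positive and convex in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Let $\vz=\vX_i\va$ and $\vxi=\vX_i\vd$, and put $V=E(\vz'\vSig\vz)$ and $J=E[\vxi'(\vM\vSig\vM)^+\vxi]$. The argument for Lemma \ref{lem1} gives $v_{OR}(\va)=V$ and $v_{GLS}(\va)=\sup_{\vd\in\cS_\lambda}\{2\va'\vd-J\}$. Under A\ref{a3}, it also gives $v_{OLS}(\va)\ge V$. So it suffices to show that
\begin{equation}\label{two}
2\va'\vd-J\le2V\qquad\text{for all contrasts $\va$ and all paths $\vd$.}
\end{equation}
By Fact 1, we may take a scalar regressor with moment matrix $\vR$ and $\rho<1$. Put $W=\one'\vw$, $\bar\vw=\vw/W$, $\vOm=\diag(\bar\vw)$ and $v_0=1/(\one'\vR^{-1}\one)$. By the Cauchy--Schwarz inequality, $\vR\ge v_0\one\one'$.

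\textbf{Step 1: $2\vR-v_0\one\one'\le\vOm^{-1}$.} Let $\bar\rho=\sum_t\bar w_t\rho^{|T+1-2t|}$. We claim that
\[
\bar\rho\le\frac1T\sum_{t=1}^T\rho^{|T+1-2t|}\le\frac1T\sum_{k=0}^{T-1}\rho^k\le v_0 .
\]
The first inequality is Chebyshev's sum inequality, since by Lemma \ref{lem3} $\bar w_t$ is nondecreasing in $|T+1-2t|$. The second holds because the $(k+1)$th smallest value of $|T+1-2t|$ is at least $k$. For the third, each entry of $\vR\one$ is at least $\sum_{k<T}\rho^k$, and $\vR^{-1}\one=(1,1-\rho,\ldots,1-\rho,1)'/(1+\rho)$ is nonnegative. Hence $T=(\vR^{-1}\one)'\vR\one\ge\sum_{k<T}\rho^k/v_0$.

The matrix $\vOm^{1/2}(2\vR-v_0\one\one')\vOm^{1/2}$ is psd and commutes with time reversal. Its diagonal sums to $2-v_0$, and its antidiagonal sums to $2\bar\rho-v_0$. So its trace is $1+\bar\rho-v_0\le1$ on even vectors and $1-\bar\rho\le1$ on odd vectors. All its eigenvalues are therefore at most one, which proves Step 1.

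\textbf{Step 2: proof of \eqref{two}.} Write $\vz=\tilde\vz+Z\bar\vw$ and $\vxi=\tilde\vxi+\bar\xi\one$, where $Z=\one'\vz$ and $\bar\xi=\bar\vw'\vxi$. Then $\one'\tilde\vz=0$ and $\bar\vw'\tilde\vxi=0$. Put $q^2=E(Z^2)/W$. Since $\vSig\bar\vw=\one/W$ and $(\vM\vSig\vM)^+=\vSig^{-1}-\vw\vw'/W$,
\[
\va'\vd=E(\vz'\vxi)=E(\tilde\vz'\tilde\vxi)+E(Z\bar\xi),\qquad E(\tilde\vz'\vSig\tilde\vz)=V-q^2,\qquad J=E(\tilde\vxi'\vSig^{-1}\tilde\vxi).
\]
By the Cauchy--Schwarz inequality, $E(\tilde\vz'\tilde\vxi)\le\sqrt{(V-q^2)J}$.

To bound the other term, let $\vf=\vOm\vd$. The matrix $\vSig\diag(\vw)$ has nonnegative entries and unit row sums, so its spectral radius is one and $\vSig^{-1}\ge W\vOm$. Together with Step 1, this gives
\[
\vf'(\vR-v_0\one\one')\vf\le\vd'\vOm\vd-\vf'\vR\vf=E(\tilde\vxi'\vOm\tilde\vxi)\le J/W .
\]
As $\va'\one=0$, the Cauchy--Schwarz inequality for the psd matrix $\vR-v_0\one\one'$ yields
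\[
E(Z\bar\xi)=\va'(\vR-v_0\one\one')\vf\le\sqrt{\va'\vR\va\cdot J/W}=q\sqrt J .
\]
Hence $\va'\vd\le\sqrt J\,(\sqrt{V-q^2}+q)\le\sqrt{2VJ}\le(J+2V)/2$, which is \eqref{two}.
\end{proof}

\end{document}
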